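# Updating Sets of Probabilities: The Exact Threshold for Conditioning, and the Rules Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of probability measures is usually updated by conditioning each of its members. Grove and Halpern showed that five structural postulates, together with a strong sixth one, leave only conditioning and constraining. They asked how far the sixth postulate can be weakened, and conjectured that continuity would be enough. We refute the conjecture and determine exactly which bounds on the updated probabilities can replace the sixth postulate. Every other rule that satisfies the five postulates has upper odds, after observing $B$, at least $P(B)^{-\alpha}$ times the Bayesian odds, for some fixed $\alpha>0$. Conversely, for every $\alpha>0$ there is such a rule that stays within this factor. We also classify, up to closure, all the rules that continuity allows. Apart from constraining, they correspond one-to-one to the law-invariant coherent upper expectations that satisfy a positivity condition and an integral test.

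## 1 INTRODUCTION

Why should an agent who observes $B$ condition on $B$? If her beliefs are a single probability measure, van Fraassen [1987] has an answer: nothing else makes $B$ certain while being independent of how the possible worlds are represented. Grove and Halpern [1998] showed that much more is needed when beliefs are sets of measures. They add three postulates to van Fraassen's two, obtaining a list P1–P5. They then impose a sixth, P6, which either forbids a single prior to have several updates, or bounds the ratio of updated to conditional probabilities by a constant that does not depend on the evidence.

Their main theorem says that P1–P6 allow just two rules. One is conditioning. The other is *constraining* [Voorbraak 1996], which keeps only those measures that were already certain of $B$. They leave open how much of P6 is needed, and conjecture that it can be replaced by a continuity postulate P6\*. The following rule shows that it cannot.

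**Example 1.1:** Conditioning multiplies the probability of every world in $B$ by one number $\lambda\ge1$. Suppose instead that the agent may pick $\lambda\ge1$ and multiply the probability of each world in $B$ by its own factor between $\lambda$ and $\lambda^2$, provided that the total comes to 1. Her new beliefs are all the measures obtainable in this way. If she learns that a fair die landed 1 or 2, for instance, her probability that it landed 1 ranges over $[1/3,2/3]$. Intervals of the form $[\lambda,\lambda^2]$ are closed under multiplication, and we shall see that, as a result, it does not matter whether her evidence arrives at once or in stages. The rule satisfies P1–P5. It never gives an event $A$ more than $P(A|B)/P(B)$, so it satisfies P6\* too. ∎

The deviation from conditioning in this example grows as a power of $1/P(B)$. Our main theorem says that this is unavoidable. Under P1–P5 alone, every rule other than conditioning and constraining deviates by at least a fixed power, on every prior and every event left uncertain by the evidence. This gives a necessary and sufficient condition for a bound to be able to replace P6. The theorem of Grove and Halpern is a special case.

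We then find all the rules that satisfy the hypotheses of the conjecture. Each of them, apart from constraining and up to closure, can be described as removing the probability of the excluded worlds continuously and redistributing it over the worlds not yet removed. The permitted redistributions are given by an upper expectation, which the rule determines uniquely.

The closest earlier result is the theorem of Grove and Halpern, and we know of no later strengthening of it. Three other lines of work are related.

- Grünwald and Halpern [2011] study the updating of sets of measures through minimax decisions and calibration. For single measures, Cripps [2018] characterizes the rules that are insensitive to how statistical information is divided up, and Trésor, van de Laar, and de Vries [2026] derive divergence minimization from invariance under reformulation.

- Updating by transferring the probability of excluded worlds is the idea behind general imaging [Gärdenfors 1982]. In our rules the transfer is gradual and set-valued, and depends only on the current probabilities.

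- The upper expectations that we use are, up to sign, the law-invariant coherent risk measures [Artzner, Delbaen, Eber, and Heath 1999; Kusuoka 2001]. We also borrow two standard tools for differential inclusions: Euler approximation [Aubin and Cellina 1984] and extremal aiming [Krasovskii and Subbotin 1988].

Section 2 defines the update functions, and Section 3 gives the postulates. Section 4 states the results and breaks their proofs into propositions, most of which are proved in the appendix. Section 5 discusses what remains.

## 2 UPDATE FUNCTIONS

We work in the framework of Grove and Halpern. A *space* is a pair $\mathcal M=(W,\mathcal F)$, where $\mathcal F$ is an algebra over $W$, and $\Delta_{\mathcal M}$ is the set of probability measures on it. Our proofs apply whether measures are taken to be finitely or countably additive, and whether or not $\mathcal F$ is required to be a $\sigma$-algebra.

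An *update function* assigns to each space $\mathcal M$, set $X\subseteq\Delta_{\mathcal M}$, and event $B$ a set $Upd(X,B)\subseteq\Delta_{\mathcal M}$. This set must be empty if $P(B)=0$ for all $P\in X$. We leave $\mathcal M$ implicit, write $Upd(P,B)$ for $Upd(\{P\},B)$, and write $P_B$ for the unnormalized measure $P(\cdot\cap B)$.

A *mass vector* is a row vector $p\in\mathbb R^n$ with $p\ge0$ and $|p|=\sum_ip_i\le1$. It is *positive* if all its coordinates are. The mass vectors with $|p|=1$ form the simplex $\Delta_n$. We put
$$\hat p=(p,1-|p|)\in\Delta_{n+1},\qquad \bar p=p/|p|\in\Delta_n\quad(p\ne0).$$

**Definition 2.1:** An *invariant upper expectation* $\rho$ assigns to each $n$ and each $\pi\in\Delta_n$ a nonempty compact convex set $H(\pi)\subseteq\Delta_n$, in such a way that
$$\rho_\pi(\xi)=\max_{v\in H(\pi)}v\cdot\xi\qquad(\xi\in\mathbb R^n)$$
depends only on the distribution of the random variable $\xi$ under $\pi$.

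The maximum and minimum of $\sum_{i\in A}v_i$ over $H(\pi)$ then depend only on $a=\sum_{i\in A}\pi_i$. We call them $u(a)$ and $\ell(a)$; both are nondecreasing. We say that $\rho$ is a *generator* if $\ell(a)>0$ for all $a>0$. ∎

For example, let $\psi$ be a concave increasing bijection of $[0,1]$. The Choquet integral with respect to $\psi\circ\pi$ is a generator, with $u=\psi$.

**Definition 2.2:** Given an invariant upper expectation $\rho$, a *path* is a Lipschitz curve $y(t)$, $0\le t\le\tau$, of positive mass vectors such that
$$(\dot y,\,1-|\dot y|)\in H(\hat y)\quad\text{for almost all }t.$$
It is *complete* if $|y(\tau)|=1$. We allow $\tau=0$. Let $R_\rho(p)$ be the set of endpoints of the complete paths that start at $p$. ∎

We can now list the update functions of interest. Each is defined on single measures and extended to sets by taking unions, and each returns $\emptyset$ when $P(B)=0$.

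- $Upd_{cond}(P,B)=\{P(\cdot|B)\}$.

- $Upd_{constrain}(P,B)$ is $\{P\}$ if $P(B)=1$, and is empty otherwise.

- For real $k>1$,
$$Upd_k(P,B)=\{Q\in\Delta_{\mathcal M}:\lambda P_B\le Q\le\lambda^kP_B\text{ for some }\lambda\ge1\}.$$
Example 1.1 is the case $k=2$.

- For a generator $\rho$, $Upd_\rho(P,B)$ consists of all measures $\sum_iq_i\mu_i$ such that $P_B=\sum_ip_i\mu_i$, where $p$ is a positive mass vector, the $\mu_i$ are probability measures, and $q\in R_\rho(p)$. The generator $H(\pi)=\{\pi\}$ gives $\dot y=y$, and hence conditioning.

Two update functions are *equivalent* if their values always have the same closure in the topology of eventwise convergence. Equivalent functions yield the same upper and lower probabilities.

## 3 THE POSTULATES

A *representation shift* is a measurable surjection $f$ from one space to another. It carries a measure $P$ to $f^*P=P\circ f^{-1}$. The five structural postulates of Grove and Halpern are as follows.

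P1. $Q(B)=1$ for all $Q\in Upd(X,B)$.

P2. $Upd(f^*X,B)=f^*Upd(X,f^{-1}(B))$ for every representation shift $f$.

P3. $Upd(Upd(X,B),C)=Upd(X,B\cap C)$.

P4. If $P(B)=1$ for all $P\in X$, then $Upd(X,B)=X$.

P5. $Upd(X,B)=\bigcup_{P\in X}Upd(P,B)$.

Their P6 requires that one of the next two conditions hold on all spaces.

P6′. $Upd(P,B)$ has at most one member.

P6″. For each $P$ there is a $c$ such that $Q(A)\le cP(A|B)$ for all $A$, $B$, and $Q\in Upd(P,B)$.

The replacement that they conjectured to be sufficient is:

P6\*. For all $P$, $B$, and $\epsilon>0$, there is a $\delta>0$ such that $P(A|B)<\delta$ implies $Q(A)<\epsilon$ for all $Q\in Upd(P,B)$.

Their last postulate serves to exclude constraining.

P7. $Upd(X,B)\neq\emptyset$ for some $X$ and $B$ such that $P(B)<1$ for all $P\in X$.

We consider two further versions of P6. Let $O(x)=x/(1-x)$ denote odds, with $O(1)=\infty$. Any upper bound on $Q(A)$ in terms of $P(A|B)$ and $P(B)$, if conditioning obeys it, can be expressed by a function $g:(0,1)^2\to[1,\infty]$ as follows. We assume no regularity of $g$.

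P6[$g$]. If $x=P(A|B)$ and $b=P(B)$ lie in $(0,1)$, then $O(Q(A))\le g(x,b)\,O(x)$ for all $Q\in Upd(P,B)$.

The second version says that a hypothesis is confirmed when an uncertain consequence of it is observed. We take $\inf\emptyset=\infty$.

P6c. If $A\subseteq B$, $P(A)>0$, and $P(B)<1$, then $\inf\{Q(A):Q\in Upd(P,B)\}>P(A)$.

Given P1–P5, this turns out to be strictly weaker than P6\*.

## 4 THE MAIN THEOREM

Our main theorem assumes no form of P6.

**Theorem 4.1:** *Suppose that $Upd$ satisfies P1–P5 and is neither $Upd_{cond}$ nor $Upd_{constrain}$. Then there is an $\alpha>0$ such that, on every space,*
$$\sup_{Q\in Upd(P,B)}O(Q(A))\ \ge\ P(B)^{-\alpha}\,O(P(A|B))$$
*whenever $P(B)>0$ and $0<P(A|B)<1$.*

*Conversely, for each $\alpha>0$, the function $Upd_{1+\alpha}$ differs from $Upd_{cond}$ and $Upd_{constrain}$, satisfies P1–P5, P6\*, and P7, and obeys the reverse inequality.*

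The second half refutes the conjecture. The two halves together identify the bounds that can replace P6.

**Corollary 4.2:** *$Upd_{cond}$ and $Upd_{constrain}$ are the only update functions satisfying P1–P5 and P6[$g$] if and only if*
$$\inf_{x,b\in(0,1)}\frac{\log g(x,b)}{\log(1/b)}=0.$$
*In that case, adding P7 leaves only $Upd_{cond}$.*

**Proof:** If there is a third function, then $g(x,b)\ge b^{-\alpha}$ everywhere, so the infimum is at least $\alpha$. If the infimum is at least some $\alpha>0$, then $Upd_{1+\alpha}$ satisfies P6[$g$]. ∎

For example, it suffices to require that an event of conditional probability exactly $1/2$ never receive probability above $0.999$.

To recover the theorem of Grove and Halpern, consider any third function satisfying P1–P5. Applying Theorem 4.1 to an event and its complement shows that P6′ fails. For P6″, let $P(\{i\})=2^{-i}$ on the positive integers, and suppose that $c$ is the constant for $P$. Fix $j\ge1$ with $c2^{-j}\le1/2$, and take $B_n=\{i:i>n\}$ and $A_n=\{n+j\}$. Then $P(A_n|B_n)=2^{-j}$, so the updated odds of $A_n$ are at most 1. Since $P(B_n)\to0$, this contradicts Theorem 4.1.

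Our second theorem says what is true in place of the conjecture.

**Theorem 4.3:**

*(a) For every generator $\rho$, $Upd_\rho$ satisfies P1–P5, P6c, and P7.*

*(b) Every update function satisfying P1–P5, P6c, and P7 is equivalent to $Upd_\rho$ for exactly one generator $\rho$.*

*(c) P1–P5 and P6\* imply P6c. An update function as in (b) satisfies P6\* if and only if its generator satisfies*
$$\int_0^1\frac{da}{u(a)}=\infty.\tag{1}$$

Condition (1) has the form of Osgood's classical uniqueness criterion for differential equations. Among the Choquet generators, $\psi(a)=2a-a^2$ satisfies it and $\psi(a)=\sqrt a$ does not.

We begin the proofs with the counterexamples.

**Proposition 4.4:** *For $k>1$, $Upd_k$ satisfies P1–P5, P6\*, P7, and P6[$g$] with $g(x,b)=b^{1-k}$. It is neither $Upd_{cond}$ nor $Upd_{constrain}$.*

**Proof:** The members of $Upd_k(P,B)$ are exactly the probability measures of the form
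$$Q=\lambda\mu+\lambda^k\nu,\qquad\lambda\ge1,\quad\mu,\nu\ge0,\quad\mu+\nu=P_B.\tag{2}$$
Indeed, we can take $\nu=(Q-\lambda P_B)/(\lambda^k-\lambda)$ if $\lambda>1$, and $\nu=0$ if $\lambda=1$. Note that $\lambda\le1/P(B)$.

P1, P4, and P5 are immediate. P2 holds because a decomposition $\mu+\nu$ can be both pushed forward and lifted along a representation shift (Lemma A.1(b)).

For P3, an update by $B$ with parameter $\lambda$ followed by an update by $C$ with parameter $\lambda'$ is an update by $B\cap C$ with parameter $\lambda\lambda'$. Conversely, let $Q'=\lambda\mu+\lambda^k\nu$ be an update by $B\cap C$, as in (2). The measure
$$Q=s(\mu+P_{B-C})+s^k\nu$$
has mass $P(B)\le1$ at $s=1$ and mass at least 1 at $s=\lambda$. Choose $s\in[1,\lambda]$ so that its mass is 1. Then $Q\in Upd_k(P,B)$ and $Q_C=s\mu+s^k\nu$. Hence $Q'\in Upd_k(Q,C)$, with parameter $\lambda/s$.

Every $Q\in Upd_k(P,B)$ satisfies $Q(A)\le\lambda^kP(A\cap B)\le P(B)^{1-k}P(A|B)$, which gives P6\*. It also satisfies $O(Q(A))\le\lambda^{k-1}O(P(A|B))$, which gives P6[$g$].

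Finally, let $P(B)$ and $P(A|B)$ lie in $(0,1)$. Taking $\mu=P_{B-A}$ and $\nu=P_{A\cap B}$ in (2), we get mass 1 for some $\lambda>1$, and then $Q(A)>P(A|B)$. This proves the remaining claims. ∎

To study an arbitrary update function, we pass to finite spaces. For a mass vector $p\in\mathbb R^n$, regard $\hat p$ as a measure on $\{1,\dots,n+1\}$ and define
$$R(p)=\{q\in\Delta_n:(q,0)\in Upd(\hat p,\{1,\dots,n\})\}.$$
Under P1–P5, these sets give the updated probabilities of every finite partition of every space, and they are nonempty for $p\ne0$ unless $Upd=Upd_{constrain}$ (Lemma A.3). For nonzero mass vectors $p\in\mathbb R^2$, put
$$V(p)=\sup_{q\in R(p)}q_1,\qquad\phi(b)=\sup_{|p|=b}\big(V(p)-\bar p_1\big).$$
Thus $\phi(b)$ measures the largest deviation from conditioning on evidence of probability $b$. The next two propositions show that its behavior near $b=1$ decides between the cases of Theorem 4.1.

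**Proposition 4.5:** *If $Upd\ne Upd_{constrain}$ satisfies P1–P5 and $\liminf_{\epsilon\downarrow0}\phi(1-\epsilon)/\epsilon=0$, then $Upd=Upd_{cond}$.*

**Proposition 4.6:** *If $Upd\ne Upd_{constrain}$ satisfies P1–P5 and $\liminf_{\epsilon\downarrow0}\phi(1-\epsilon)/\epsilon>0$, then there is an $\alpha>0$ such that $O(V(p))\ge|p|^{-\alpha}p_1/p_2$ for all positive mass vectors $p\in\mathbb R^2$.*

Both are proved in the appendix. Theorem 4.1 follows from Propositions 4.4–4.6 on taking $p=(P(A\cap B),P(B-A))$.

For Theorem 4.3, we examine where the freed probability goes when the evidence is almost certain. For $\pi\in\Delta_n$ and $0<\epsilon<1$, define
$$G^\epsilon(\pi)=\{v:(1-\epsilon)\pi+\epsilon v\in R((1-\epsilon)\pi)\},\qquad\rho^\epsilon_\pi(\xi)=\sup_{v\in G^\epsilon(\pi)}v\cdot\xi.\tag{3}$$
The generator will be the limit of $\rho^\epsilon$. The theorem is the conjunction of the following four propositions, which are also proved in the appendix.

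**Proposition 4.7:** *P1–P5 and P6\* imply P6c.*

**Proposition 4.8:** *If $\rho$ is a generator, then $Upd_\rho$ satisfies P1–P5, P6c, and P7. For this function, $R(p)=R_\rho(p)$ for all positive $p$.*

**Proposition 4.9:** *If $Upd$ satisfies P1–P5, P6c, and P7, then it is equivalent to $Upd_\rho$ for some generator $\rho$.*

**Proposition 4.10:** *Suppose that $Upd$ satisfies P1–P5 and is equivalent to $Upd_\rho$. Then $\rho=\lim_{\epsilon\downarrow0}\rho^\epsilon$. Moreover, $Upd$ satisfies P6\* if and only if (1) holds.*

## 5 DISCUSSION

Given P1–P5 and P7, continuity leaves an infinite-dimensional family of alternatives to conditioning. What singles out conditioning is that its deviation from the Bayesian odds does not grow as a power of $1/P(B)$.

Grove and Halpern's proof uses an uncountable space, and they raise the question of whether their theorem survives a restriction to countable ones. Our proof of the first half of Theorem 4.1 applies P2 only to shifts onto finite spaces. Their theorem therefore remains true when all spaces are required to be countable.

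Equivalence cannot be replaced by equality in Theorem 4.3(b). The increasing union $\bigcup_{1<k<2}Upd_k$ satisfies P1–P5, P6\*, and P7, and by (2) it is equivalent to $Upd_2$. Yet it gives the open interval $(1/3,2/3)$ in Example 1.1.

We have not classified the functions that satisfy P1–P5 but violate P6c, although Theorem 4.1 applies to them. We have also kept P5 throughout, so rules that compare the members of a set with each other, such as maximum likelihood updating, are outside our scope.

## A APPENDIX: PROOFS

We write $\|\cdot\|$ for the Euclidean norm. A *stochastic matrix* is a nonnegative, possibly rectangular, matrix whose rows sum to 1. The first lemma records two standard facts about finite nonnegative measures. All sums in it are finite.

**Lemma A.1:** *(a) If $\sum_i\mu_i=\sum_j\nu_j$, there are measures $\gamma_{ij}$ with $\sum_j\gamma_{ij}=\mu_i$ and $\sum_i\gamma_{ij}=\nu_j$.*

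*(b) If $f$ is a representation shift and $f^*\mu=\sum_i\nu_i$, there are measures $\mu_i$ with $\sum_i\mu_i=\mu$ and $f^*\mu_i=\nu_i$.*

**Proof:** Part (a) is the Riesz decomposition property of the vector lattice of bounded finitely additive set functions [Aliprantis and Border 2006].

For (b), consider the linear functional $\xi\circ f\mapsto\int\xi\,d\nu_1$, for simple $\xi$. It is dominated by the sublinear functional $Y\mapsto\int Y^+d\mu$. A Hahn–Banach extension to all simple functions defines a measure $\mu_1$ with $0\le\mu_1\le\mu$ and $f^*\mu_1=\nu_1$. Now continue with $\mu-\mu_1$.

Both constructions preserve countable additivity, since a measure dominated by a countably additive one is countably additive. ∎

Part (a) of the next lemma is a finite form of the known dilatation monotonicity of law-invariant risk measures [Föllmer and Schied 2016].

**Lemma A.2:** *Let $\rho$ be an invariant upper expectation, and let $\pi,\pi'\in\Delta_n$.*

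*(a) For every stochastic $T$, $\rho_\pi(T\xi)\le\rho_{\pi T}(\xi)$ for all $\xi$. Equivalently, $H(\pi)T\subseteq H(\pi T)$.*

*(b) If $\pi'\ge\theta\pi$ with $0\le\theta\le1$, and $v\in H(\pi)$, then $\pi'+\theta(v-\pi)\in H(\pi')$. In particular, $\pi'\in H(\pi')$.*

*(c) If all coordinates of $\pi$ and $\pi'$ are at least $\eta>0$, then $|\rho_\pi(\xi)-\rho_{\pi'}(\xi)|\le(3/\eta)\|\pi-\pi'\|\,\|\xi\|$.*

**Proof:** (a) For each $i$, cut the circle $\mathbb R/\mathbb Z$ into half-open arcs $I_{ij}$ of lengths $T_{ij}$. Give $\{1,\dots,n\}\times\mathbb R/\mathbb Z$ the product of $\pi$ and length. For $s=1,\dots,N$, let $Y_s(i,t)=\xi_j$ when $t+s/N\in I_{ij}$. Each $Y_s$ has the distribution of $\xi$ under $\pi T$, and
$$(T\xi)_i\le\frac1N\sum_sY_s(i,t)+\frac1N\sum_j|\xi_j|.$$
All these functions are constant on the cells of one finite partition, so $\rho$ applies to them. Invariance, monotonicity, and sublinearity give $\rho_\pi(T\xi)\le\rho_{\pi T}(\xi)+\sum_j|\xi_j|/N$. Let $N\to\infty$.

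(b) Apply (a) to the matrix whose $i$th row is $\theta e_i+\pi'-\theta\pi$, where $e_i$ is the $i$th unit vector.

(c) Take $\theta=\min_i\pi'_i/\pi_i$, so that $1-\theta\le\|\pi-\pi'\|/\eta$. The point supplied by (b) is within $\|\pi-\pi'\|+2(1-\theta)$ of $v$. The same holds with $\pi$ and $\pi'$ exchanged. ∎

Parts (a) and (d) of the following lemma are essentially Lemma 4.6 and Proposition 4.5 of Grove and Halpern [1998]. We include their short proofs.

**Lemma A.3:** *Suppose that $Upd$ satisfies P1–P5.*

*(a) If $Q\in Upd(P,B)$ and $P(A)=0$, then $Q(A)=0$.*

*(b) If $B$ is the disjoint union of events $B_1,\dots,B_n$ and $p_i=P(B_i)$, then*
$$R(p)=\{(Q(B_1),\dots,Q(B_n)):Q\in Upd(P,B)\}.$$
*In particular, $R$ commutes with permuting coordinates, merging coordinates, and deleting zero coordinates.*

*(c) If $|p|\le b\le1$, then $R(p)=\bigcup\{R(x):(x,z)\in R(p,b-|p|)\}$, where $z$ is the last coordinate.*

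*(d) If $Upd\ne Upd_{constrain}$, then $R(p)\ne\emptyset$ for all $p\ne0$. For each $b\in(0,1]$, the closed convex hulls of the sets $R(b\pi)$ then define an invariant upper expectation, and $V(p)\ge\bar p_1$.*

**Proof:** (a) By P4 and P3, $Upd(P,B)=Upd(Upd(P,W-A),B)=Upd(P,B-A)$. Now use P1.

(b) If $P(B)=0$, both sides are empty. If $P(B)=1$, both are $\{p\}$, by P4. Otherwise, suppose first that all the $B_i$ are nonempty, and apply P2 to the shift that sends $B_i$ to $i$ and $W-B$ to $n+1$. This case already yields the claims about permuting and merging. By (a), deleting a zero coordinate has the same effect as merging it with another coordinate. That takes care of empty $B_i$.

(c) Give $\{1,\dots,n+2\}$ the measure $(p,b-|p|,1-b)$. Update by $\{1,\dots,n+1\}$ and then by $\{1,\dots,n\}$, and use P3, P5, and (b).

(d) By (b), whether $R(p)$ is nonempty depends only on $|p|$. Let $S$ be the set of masses for which it is nonempty. Then $1\in S$, and $S$ is upward closed in $[0,1]$ by (c). If $S=\{1\}$, then $Upd=Upd_{constrain}$, by P4 and P5.

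For $b\in S$, the closed convex hulls of the sets $R(b\pi)$ define an invariant upper expectation, by (b). So Lemma A.2(b) gives $V(p)\ge\bar p_1$ when $|p|=b$. If $b\in S$ and $b^2<c<b$, there is therefore an $(x,z)\in R(c,b-c)$ with $x>b$. Then $x\in S$, so $c\in S$ by (c). Thus $\inf S\le b^2$ for all $b\in S$. Since $\inf S<1$, it follows that $S=(0,1]$. ∎

The next lemma transfers an update to less probable evidence. Splitting an event into equally probable pieces and ranking them is a device from the proof of Proposition 4.3 of Grove and Halpern [1998].

**Lemma A.4:** *Suppose that $Upd$ satisfies P1–P5. Let $p\le r$ be positive mass vectors in $\mathbb R^2$, let $s\in R(r)$, and let $\gamma>0$. Then there is a mass vector $x$ such that*
$$R(x)\subseteq R(p),\qquad x_1\ge(1-\gamma)\frac{p_1}{r_1}s_1,\qquad x_2\le(1+\gamma)\frac{p_2}{r_2}s_2.$$

**Proof:** Let $\theta_i=p_i/r_i$. Take a finite space with disjoint events $B_1,B_2$ such that $P(B_i)=r_i$ and each $B_i$ consists of $N$ equally probable blocks. Let each block of $B_i$ have two points, the first of which carries the fraction $N\theta_i-\lfloor N\theta_i\rfloor$ of the block's probability. By Lemma A.3(b), some $Q\in Upd(P,B_1\cup B_2)$ has $Q(B_i)=s_i$.

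Order the blocks of $B_1$ by decreasing $Q$-probability, and those of $B_2$ by increasing $Q$-probability. Let $C_i$ consist of the first $\lfloor N\theta_i\rfloor$ blocks of $B_i$, together with the first point of the next block if $N\theta_i$ is not an integer. Then $P(C_i)=p_i$, and the numbers $x_i=Q(C_i)$ satisfy
$$x_1\ge s_1\lfloor N\theta_1\rfloor/N,\qquad x_2\le s_2\lceil N\theta_2\rceil/N.$$
For large $N$ these imply the required bounds. By P3 and P5, $Upd(Q,C_1\cup C_2)\subseteq Upd(P,C_1\cup C_2)$, so $R(x)\subseteq R(p)$. ∎

**Proof of Proposition 4.5:** Let $\delta=\phi(1-\epsilon)$. We first show that
$$\phi(b)\le\delta+\frac{\epsilon}{1-\epsilon}\qquad\text{for }b\ge1-\epsilon.\tag{4}$$
Let $|p|=b$. If $p_1\le1-\epsilon$, put $p'=(p_1,1-\epsilon-p_1)$. By Lemma A.3(b), each $q\in R(p)$ arises by merging the last two coordinates of some $(x,z)\in R(p',b-|p'|)$. If $q_1>0$, then Lemma A.3(c) and (d) give $V(p')\ge V(x)\ge x_1=q_1$. Hence $V(p)\le V(p')\le p_1/(1-\epsilon)+\delta$. The resulting bound on $V(p)$ is trivial if $p_1>1-\epsilon$. Since $\bar p_1\ge p_1$, (4) follows.

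Now fix a nonzero mass vector $p\in\mathbb R^2$ and $q\in R(p)$. Let $\epsilon\to0$ along a sequence for which $\delta/\epsilon\to0$. We may assume that $4\delta\le\epsilon|p|$.

Put $x^0=p$. As long as $|x^m|\le1-\epsilon$, use Lemma A.3(c) to choose $(x^{m+1},z)\in R(x^m,1-\epsilon-|x^m|)$ with $q\in R(x^{m+1})$. By Lemma A.3(b) and the definition of $\phi$, each coordinate of $x^{m+1}$ is within $\delta$ of the corresponding coordinate of $x^m/(1-\epsilon)$. Inductively,
$$|x^{m+1}|\ge|x^m|+\epsilon|p|/2,\qquad|\bar x^{m+1}_1-\bar x^m_1|\le\delta/|p|.$$
After $M\le2/(\epsilon|p|)$ steps we reach $|x^M|>1-\epsilon$. Since $q\in R(x^M)$, (4) gives
$$|q_1-\bar p_1|\le\frac{2\delta}{\epsilon|p|^2}+\delta+\frac\epsilon{1-\epsilon}.$$
The right side tends to 0, so $R(p)=\{\bar p\}$. By Lemma A.3(b), P1, and P5, $Upd=Upd_{cond}$. ∎

**Proof of Proposition 4.6:** Let $p\in\mathbb R^2$ be a positive mass vector. We have $\bar p\ge\min(\bar p_1,\bar p_2)\,\pi$ for every $\pi\in\Delta_2$. So Lemmas A.2(b) and A.3(d) give
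$$V(p)\ge\bar p_1+\min(\bar p_1,\bar p_2)\,\phi(|p|).$$
Considering the cases $\bar p_1\le1/2$ and $\bar p_1\ge1/2$, we obtain $O(V(p))\ge(1+\phi(|p|))\,p_1/p_2$.

By hypothesis, there are $b_0\in(0,1)$ and $\alpha\in(0,1]$ such that $1+\phi(b)>b^{-\alpha}$ for $b_0\le b<1$. On $(0,\infty)^2$, define
$$\Phi(p)=\frac{p_1}{p_2}(p_1+p_2)^{-\alpha}.$$
As $\alpha\le1$, this function increases with $p_1$ and decreases with $p_2$. We know that $O(V(p))\ge\Phi(p)$ when $|p|\ge b_0$, with strict inequality when $|p|=b_0$.

Let $\beta=\sqrt{b_0}$. We prove by induction on $m$ that $O(V(p))\ge\Phi(p)$ for all positive $p$ with $p_1\ge\beta^m$. There are no such $p$ when $m=0$. For the inductive step we may assume that $|p|<b_0$.

Put $r=b_0\bar p$ and $\theta=|p|/b_0$, so that $p=\theta r$. Choose $s\in R(r)$ with $O(s_1)\ge\Phi(r)$. Then $s_1\ge\bar p_1$. For $0<\gamma\le1-\beta$, let $x$ be as in Lemma A.4. It satisfies
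$$x_1\ge\beta\theta\bar p_1=p_1/\beta\ge\beta^{m-1}.$$
If $x_2=0$, then $V(p)\ge V(x)=1$ and we are done. Otherwise $s_2>0$, and the induction hypothesis gives
$$O(V(p))\ge O(V(x))\ge\Phi(x)\ge\Phi\big((1-\gamma)\theta s_1,(1+\gamma)\theta s_2\big).$$
As $\gamma\to0$, the last term tends to $\theta^{-\alpha}O(s_1)\ge\theta^{-\alpha}\Phi(r)=\Phi(p)$. ∎

This completes the proof of Theorem 4.1. We turn to Theorem 4.3.

**Proof of Proposition 4.7:** $Upd_{constrain}$ satisfies P6c vacuously. For any other function satisfying P1–P5, P6\* is equivalent to
$$\lim_{t\downarrow0}V(t,b-t)=0\quad\text{for all }b\in(0,1).\tag{5}$$
Indeed, (5) implies P6\* by P4 and Lemma A.3(a) and (b). For the converse, Lemma A.3(b) shows that $V(t,b-t)$ is nondecreasing in $t$. It therefore suffices to apply P6\* on a countable space in which an event of probability $b$ contains infinitely many points of positive probability.

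Suppose that P6c fails, with $P(A)=a>0$ and $P(B)=b<1$. By Lemma A.3(a), $a<b$. Let $r=(b-a,a)$, and fix $\kappa$ with $1<\kappa<(1-a)/(b-a)$.

Given $0<t<a/2$, choose $m$ with $\kappa^mt>1$. Then choose $\gamma>0$ so small that
$$(1+\gamma)^{2m}\le2,\qquad(1-\gamma)\big(1-(1+\gamma)a\big)\ge\kappa(b-a).$$
Because P6c fails, some $s\in R(r)$ has $s_2\le(1+\gamma)a$. Lemma A.4 therefore turns any positive $y\le r$ into an $x$ with
$$R(x)\subseteq R(y),\qquad x_1\ge\kappa y_1,\qquad x_2\le(1+\gamma)^2y_2.$$

Start from $(t,a/2-t)$, and repeat this step as long as the current vector is positive and at most $r$. Fewer than $m$ steps are possible, since $\kappa^mt>1$. The second coordinate thus never exceeds $a$. So we stop at an $x$ with $x_1>0$ and either $x_1>b-a$ or $x_2=0$. In both cases,
$$V(t,a/2-t)\ge V(x)\ge\bar x_1\ge b-a.$$
As $t$ was arbitrary, (5) fails. ∎

We next collect the properties of paths that we need. Paths can be concatenated, and their coordinates are nondecreasing.

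**Lemma A.5:** *Let $\rho$ be an invariant upper expectation, and let $p$ be a positive mass vector.*

*(a) If $v\in H(\bar p)$, then $p+(1-|p|)v\in R_\rho(p)$. In particular, $R_\rho(p)\ne\emptyset$.*

*(b) If $y$ is a path and $T$ is stochastic with no zero column, then $yT$ is a path. Deleting some, but not all, coordinates of a path leaves a path.*

*Now suppose that $\rho$ is a generator, and let $y$ be a complete path from $p$, of duration $\tau$.*

*(c) Almost everywhere, $\ell(y_i)\le\dot y_i\le u(y_i)$ and $\ell(|p|)\le|\dot y|\le1$. Hence $1-|p|\le\tau\le(1-|p|)/\ell(|p|)$.*

*(d) Given $0<c\le1-|p|$, let $z(0)=c$ and $\dot z=z(1-|\dot y|)/(1-|y|)$. Then $(y,z)$ is a complete path on $[0,\tau']$ for some $\tau'<\tau$.*

**Proof:** (a) Let $y(t)=p+(e^t-1)|p|v$ for $0\le t\le\log(1/|p|)$. By Lemma A.2(a), $(v,0)\in H(\bar p,0)$. Since $\hat y\ge|p|(\bar p,0)$, Lemma A.2(b) shows that $H(\hat y)$ contains $\hat y+|p|(v-\bar p,0)$. This vector is $(\dot y,1-|\dot y|)$.

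(b) Apply Lemma A.2(a). In the first case, use the matrix that acts as $T$ and fixes the last coordinate. In the second, use the matrix that merges the deleted coordinates with the last one.

(c) This follows from the definitions and the monotonicity of $\ell$.

(d) By (c), $|y(t)|<1$ for $t<\tau$, so $z$ is defined and locally Lipschitz on $[0,\tau)$. As $z\ge c$, the sum $|y|+z$ first reaches 1 at some $\tau'<\tau$. For $t\le\tau'$, consider the stochastic matrix that splits the last coordinate in the ratio $z:(1-|y|-z)$. It takes $\hat y$ to $(y,z,1-|y|-z)$, and takes $(\dot y,1-|\dot y|)$ to $(\dot y,\dot z,1-|\dot y|-\dot z)$. Now apply Lemma A.2(a). ∎

**Proof of Proposition 4.8:** Call $(p,q,(\mu_i))$, as in the definition of $Upd_\rho$, a *witness* for $Q=\sum_iq_i\mu_i$.

Since $p$ and $q$ are positive, $Q$ has the same null events as $P_B$. This gives P1. P4 holds because $R_\rho(p)=\{p\}$ when $|p|=1$. P5 holds by definition, and P7 by Lemma A.5(a). Witnesses can be pushed forward along a representation shift and, by Lemma A.1(b), lifted. This gives P2.

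For P3, both sides are empty if $P(B\cap C)=0$, and both equal $Upd_\rho(P,B)$ if $P(B-C)=0$. So assume that both probabilities are positive.

Let $Q'\in Upd_\rho(P,B\cap C)$ have a witness with measures $\mu_i$ and path $y$. Adjoin the measure $P(\cdot|B-C)$, and apply Lemma A.5(d) with $c=P(B-C)$. We obtain a $Q\in Upd_\rho(P,B)$ with $Q_C=\sum_iy_i(\tau')\mu_i$. The part of $y$ after time $\tau'$ shows that $Q'\in Upd_\rho(Q,C)$.

Conversely, let $Q\in Upd_\rho(P,B)$ and $Q'\in Upd_\rho(Q,C)$. By Lemma A.5(b), a witness can be *refined*: we may write each $\mu_i$ as a mixture of other probability measures with positive weights, and split $p_i$ and $q_i$ according to these weights. Refine the witness for $Q$ so that each of its measures is concentrated on $C$ or on $W-C$. Both witnesses now provide a decomposition of $Q_C$. By Lemma A.1(a), we can refine them until these decompositions coincide.

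Delete from the path for $Q$ the coordinates belonging to $W-C$, and append the path for $Q'$. The result shows that $Q'\in Upd_\rho(P,B\cap C)$. This proves P3.

On a finite space, the decomposition into point masses gives $R_\rho(p)\subseteq R(p)$ for positive $p$. Any other decomposition has the form $p=p'T$, with $T$ stochastic and without zero columns. So Lemma A.5(b) gives the reverse inclusion.

Finally, by Lemma A.5(c), every $q\in R_\rho(p)$ satisfies $q_1\ge p_1+(1-|p|)\ell(p_1)$. With Lemma A.3(b), this gives P6c. ∎

**Proof of Proposition 4.9:** By P7 and Lemma A.3(d), $R(p)\neq\emptyset$ for $p\ne0$. By P6c and P4,
$$q\ge p\quad\text{for all }q\in R(p).\tag{6}$$
We construct $\rho$ and show that $R(p)$ and $R_\rho(p)$ have the same closure for all positive $p$.

*Step 1: the construction of $\rho$.* By (6), the sets $G^\epsilon(\pi)$ of (3) lie in the simplex. By Lemma A.3(d), each $\rho^\epsilon$ is therefore an invariant upper expectation.

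The estimate of Lemma A.2(c) is uniform in $\epsilon$. The Arzelà–Ascoli theorem and a diagonal argument thus give a sequence $\epsilon\to0$ along which, for every $n$, $\rho^\epsilon_\pi(\xi)$ converges locally uniformly for positive $\pi\in\Delta_n$ and $\xi\in\mathbb R^n$. By invariance, it also converges for all other $\pi$. The limit is invariant, sublinear in $\xi$, and at most $\max_i\xi_i$. Hence it is an invariant upper expectation $\rho$. From now on, $\epsilon$ runs through this sequence.

Fix a positive mass vector $p\in\mathbb R^n$. We may assume that $|p|<1$, since otherwise $R(p)=R_\rho(p)=\{p\}$. Fix $\eta$ with $0<2\eta<1-|p|$, and let
$$K=\{x:x\ge p,\ |x|\le1-\eta\}.$$
For $x\in K$ and $\epsilon<\eta/2$, let $F^\epsilon(x)$ be the projection onto the first $n$ coordinates of $G^\epsilon(\pi)$, where $\pi=(x,1-\epsilon-|x|)/(1-\epsilon)$. With $b=1-\epsilon$, Lemma A.3(c) becomes
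$$R(x)=\bigcup_{v\in F^\epsilon(x)}R(x+\epsilon v).\tag{7}$$

Put $h^\epsilon(x,\xi)=\sup_{v\in F^\epsilon(x)}v\cdot\xi$ and $h(x,\xi)=\rho_{\hat x}(\xi,0)$. Since $H(\hat x)$ is compact and convex, the condition on the velocity of a path is equivalent to $\dot y\cdot\xi\le h(y,\xi)$ for all $\xi$. By Lemma A.2(c) and locally uniform convergence, there are a constant $L$ and numbers $\delta_\epsilon\to0$ such that
$$|h^\epsilon(x,\xi)-h(x',\xi)|\le(L\|x-x'\|+\delta_\epsilon)\|\xi\|\qquad(x,x'\in K).\tag{8}$$

*Step 2: $R_\rho(p)$ lies in the closure of $R(p)$.* Let $y$ be a complete path from $p$ to $q$. Let $\tau$ be the first time at which $|y|=1-2\eta$, and let $M=\lfloor\tau/\epsilon\rfloor$. We follow $y$ by extremal aiming.

Put $x^0=p$, and write $d^m=y(m\epsilon)-x^m$. As long as $m<M$ and $x^m\in K$, choose $v^m\in F^\epsilon(x^m)$ with
$$v^m\cdot d^m\ge h^\epsilon(x^m,d^m)-\epsilon,$$
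and put $x^{m+1}=x^m+\epsilon v^m$. All velocities have norm at most 1, and $\|d^m\|\le2$. So for almost all $t\in[m\epsilon,(m+1)\epsilon]$, (8) gives
$$(\dot y(t)-v^m)\cdot d^m\le L\|d^m\|^2+2(L\epsilon+\delta_\epsilon)+\epsilon.$$
Since $d^{m+1}-d^m$ is the integral of $\dot y-v^m$ over this interval,
$$\|d^{m+1}\|^2\le(1+2L\epsilon)\|d^m\|^2+\epsilon\delta'_\epsilon,\qquad\delta'_\epsilon=4L\epsilon+4\delta_\epsilon+6\epsilon.$$
As $d^0=0$, we get $\|d^m\|^2\le\tau e^{2L\tau}\delta'_\epsilon$, which tends to 0. Also $x^m\ge p$ and $|y(m\epsilon)|\le1-2\eta$. So for small $\epsilon$ the construction stays in $K$ until step $M$, and $x^M\to y(\tau)$.

Take any $q'\in R(x^M)$. By (7), $q'\in R(p)$. By (6), $\|q'-x^M\|\le1-|x^M|$, which tends to $2\eta$. Similarly, $\|q-y(\tau)\|\le2\eta$. The distance from $q$ to $R(p)$ is therefore at most $4\eta$, and $\eta$ was arbitrary.

*Step 3: $\rho$ is a generator.* Let $\pi=(a,1-a)$ with $0<a<1$, and choose $v\in H(\pi)$ with $v_1=\ell(a)$. By Lemma A.5(a) and Step 2, $(\pi+v)/2$ lies in the closure of $R(\pi/2)$. P6c now forces $\ell(a)>0$.

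*Step 4: $R(p)$ lies in the closure of $R_\rho(p)$.* Let $q\in R(p)$, and put $x^0=p$. As long as $|x^m|<1-2\eta$, use (7) to choose $v^m\in F^\epsilon(x^m)$ such that $q\in R(x^{m+1})$, where $x^{m+1}=x^m+\epsilon v^m$. All these points lie in $K$. Taking $\xi=(-1,\dots,-1)$ in (8), we get, for small $\epsilon$,
$$|v^m|\ge\ell(|x^m|)-\sqrt n\,\delta_\epsilon\ge\ell(|p|)/2.$$
The process thus stops after $M$ steps, with $M\epsilon\le2/\ell(|p|)$ and $1-2\eta\le|x^M|\le1-2\eta+\epsilon$.

Let $y^\epsilon$ be the polygonal curve with $y^\epsilon(m\epsilon)=x^m$, held constant after time $M\epsilon$. These curves are 1-Lipschitz. Along a subsequence, $M\epsilon\to\tau$ and $y^\epsilon\to y$ uniformly. On the $m$th segment, (8) gives
$$\dot y^\epsilon\cdot\xi\le h^\epsilon(x^m,\xi)\le h(y^\epsilon,\xi)+(L\epsilon+\delta_\epsilon)\|\xi\|.$$
Integrating and passing to the limit, we obtain
$$(y(t')-y(t))\cdot\xi\le\int_t^{t'}h(y(s),\xi)\,ds\qquad(0\le t<t'<\tau).$$
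Since $h$ is continuous, $\dot y\cdot\xi\le h(y,\xi)$ for all $\xi$ at every point of $(0,\tau)$ where $y$ is differentiable. So $y$ is a path on $[0,\tau]$, with $|y(\tau)|=1-2\eta$. By (6), $q\ge y(\tau)$.

By Lemma A.5(a), $y$ extends to a complete path. Its endpoint also dominates $y(\tau)$, and so is within $4\eta$ of $q$. Again $\eta$ was arbitrary.

*Step 5: equivalence.* By Steps 2 and 4, Proposition 4.8, and Lemma A.3(b), the restrictions of $Upd(P,B)$ and $Upd_\rho(P,B)$ to any finite subalgebra containing $B$ have the same closure. A basic neighborhood for eventwise convergence involves only finitely many events, so the two sets themselves have the same closure. By P5, this extends to arbitrary sets $X$. ∎

**Proof of Proposition 4.10:** Both $\rho^\epsilon$ and $V$ depend only on the closures of the sets $R(p)$, and P6\* is equivalent to (5). We may therefore assume that $Upd=Upd_\rho$.

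To show that $\rho^\epsilon_\pi(\xi)\to\rho_\pi(\xi)$, we may assume that $\pi$ is positive and, after subtracting a constant from $\xi$, that $\rho_\pi(\xi)=0$. Lemma A.5(a) gives $H(\pi)\subseteq G^\epsilon(\pi)$, so $\rho^\epsilon_\pi(\xi)\ge0$.

For an upper bound, choose $w\in H(\pi)$ with $w\cdot\xi=0$. Let $T$ be the identity matrix with the row $w$ appended, so that $T\xi=(\xi,0)$. If $\epsilon\le1/2$ and $x\ge(1-\epsilon)\pi$ is a mass vector, then Lemma A.2(a) and (c) give
$$\rho_{\hat x}(\xi,0)\le\rho_{x+(1-|x|)w}(\xi)\le C\epsilon,$$
where $C$ depends only on $\pi$ and $\xi$. A complete path from $(1-\epsilon)\pi$ thus has $\dot y\cdot\xi\le C\epsilon$. By Lemma A.5(c), its duration is at most $\epsilon/\ell(1/2)$. Hence $\rho^\epsilon_\pi(\xi)\le C\epsilon/\ell(1/2)$, which tends to 0.

Now suppose that (1) holds. By Lemma A.5(c), every $q\in R_\rho(t,b-t)$ satisfies
$$\int_t^{q_1}\frac{da}{u(a)}\le\frac1{\ell(b)}.$$
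Since $u(a)\ge a$, the divergence in (1) occurs at 0. It follows that $V(t,b-t)\to0$ as $t\to0$, which is (5).

Suppose instead that the integral in (1) has a finite value $I$. Choose $b>0$ with $be^I<1/2$, and let $0<t<b$. By Lemma A.2(c), $u$ is continuous on $(0,1)$. The solution of $\dot y=u(y)$ with $y(0)=t$ is a complete one-dimensional path of duration less than $I$. Apply Lemma A.5(d) to it, with $c=b-t$. Since $u(y)\ge y$, we have $\dot z\le z$, and so $z\le be^I<1/2$ throughout. Thus $V(t,b-t)>1/2$ for every $t\in(0,b)$, and (5) fails. ∎

## References

Aliprantis, C. D. and K. C. Border (2006). *Infinite Dimensional Analysis* (3rd ed.). Springer.

Artzner, P., F. Delbaen, J.-M. Eber, and D. Heath (1999). Coherent measures of risk. *Mathematical Finance 9*, 203–228.

Aubin, J.-P. and A. Cellina (1984). *Differential Inclusions*. Springer.

Cripps, M. W. (2018). Divisible updating. Working paper, University College London.

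Föllmer, H. and A. Schied (2016). *Stochastic Finance: An Introduction in Discrete Time* (4th ed.). De Gruyter.

Gärdenfors, P. (1982). Imaging and conditionalization. *Journal of Philosophy 79*, 747–760.

Grove, A. J. and J. Y. Halpern (1998). Updating sets of probabilities. In *Proc. Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:0906.4332.

Grünwald, P. D. and J. Y. Halpern (2011). Making decisions using sets of probabilities: updating, time consistency, and calibration. *Journal of Artificial Intelligence Research 42*, 393–426.

Krasovskii, N. N. and A. I. Subbotin (1988). *Game-Theoretical Control Problems*. Springer.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics 3*, 83–95.

Trésor, R., T. van de Laar, and B. de Vries (2026). Reformulation invariance and the axiomatic foundations of inference. arXiv:2606.21551.

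van Fraassen, B. C. (1987). Symmetries of personal probability kinematics. In N. Rescher (Ed.), *Scientific Inquiry in Philosophical Perspective*. University Press of America.

Voorbraak, F. (1996). Probabilistic belief expansion and conditioning. ILLC research report, University of Amsterdam.
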